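\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\uc}{{\tt UC}}
\newcommand{\guess}{{\tt Guess}}
\newcommand{\decode}{{\tt Decode}}
\newcommand{\whp}{w.h.p.}
\newcommand{\ex}{{\bf E}}

\begin{document}

\title{Solving 2-Hidden 3-SAT Formulas: Polynomial Time at Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to produce satisfiable test instances is to draw random 3-clauses that are satisfied both by a random assignment $A$ and by its complement $\overline A$. Achlioptas, Jia and Moore proposed these ``2-hidden'' formulas as hard benchmarks. They proved that the Unit Clause heuristic solves them with constant probability below density $8/3$ and fails above it. Spectral methods are known to work once the density exceeds a large constant. We close the gap between these two regimes: one randomized polynomial-time algorithm finds a satisfying assignment, with high probability, at every fixed density. The main step is a sharp recovery theorem. At every fixed density $r>r^*\approx2.455$ we find, in polynomial time and with high probability without a single error, the values that one hidden assignment gives to a fraction $q+o(1)$ of the variables, where $q$ is the largest root of $q=1-e^{-rq^2}$. No algorithm, whatever its running time, can recover a larger fraction without error, or any positive fraction when $r<r^*$.
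\end{abstract}

\section{Introduction}

A solver that cannot prove unsatisfiability is best tested on formulas known to have a solution. The cheapest way to obtain such formulas is to choose the solution $A$ first and then draw random clauses that it satisfies. The drawback is that the clauses then carry information about $A$. In the simplest scheme, literals that are true under $A$ occur more often than their negations, and solvers exploit this bias.

Achlioptas, Jia and Moore~\cite{AJM} removed the bias by hiding $\overline A$ along with $A$. Their algorithmic theorem is that the Unit Clause heuristic (\uc) solves the resulting \emph{2-hidden} 3-SAT formulas with constant probability when the ratio $r$ of clauses to variables is below $8/3$, and fails above $8/3$, just as on uniformly random formulas. They conjectured that the same correspondence holds for better greedy heuristics, which reach $3.52$ on uniformly random formulas~\cite{HS,KKL}. On the strength of their experiments they recommended benchmarks at $r=4.25$, close to the satisfiability threshold $4.2667\ldots$~\cite{AV}. Other ways of hiding solutions have since been proposed~\cite{JMS,KMZ,Ahmadi}.

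At high densities 2-hidden formulas are known to be easy. Flaxman's spectral algorithm~\cite{Flaxman} solves them when $r$ exceeds a sufficiently large constant, and Chen and Frieze~\cite{CF} had earlier proved the analogous result for hypergraph 2-coloring. With $O(n\log n)$ clauses the hidden pair can be recovered completely~\cite{FPV}. At moderate densities, statistical physics predicts that belief propagation detects a planted solution beyond the Kesten--Stigum bound~\cite{KZ,KMZ}, which here is $r=3/2$. The corresponding theorems for block models~\cite{Massoulie,MNS1,SZ} produce a labeling that is correlated with the planted one. Correlation does not solve a formula, though: a correlated assignment may still violate a constant fraction of the clauses. To our knowledge, no polynomial-time algorithm has been proved to solve 2-hidden formulas near the satisfiability threshold.

In this paper we show that there is no hard density. To fix the model, let $A\in\{\pm1\}^n$ be uniformly random, with $+1$ meaning true, and let $F$ consist of $m=\lfloor rn\rfloor$ independent clauses. Each clause has three \emph{slots}, filled with independent uniformly random variables. Its signs are uniform among the six choices for which the three literals do not all have the same value under $A$. We write \whp\ for ``with probability $1-o(1)$ as $n\to\infty$.''

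\begin{theorem}\label{thm:solve}
There is a randomized polynomial-time algorithm that, for every fixed $r>0$, \whp\ finds a satisfying assignment of a random 2-hidden 3-SAT formula of density $r$.
\end{theorem}

The degree of the polynomial does not depend on $r$. It is large, and we make no claim about practical speed. The theorem also holds if each clause must have three distinct variables, since that amounts to conditioning on an event whose probability is bounded away from zero.

The proof determines exactly how much of the hidden pair the formula gives away. Call a partial assignment \emph{faithful} if it is a restriction of $A$ or a restriction of $\overline A$. Let $q=q(r)$ be the largest root in $[0,1]$ of $q=1-e^{-rq^2}$. It is positive if and only if $r$ is at least
\[
r^*=\min_{0<w<1}\frac{-\ln(1-w)}{w^2}=2.4554\ldots\enspace.
\]

\begin{theorem}\label{thm:recover}
\begin{enumerate}
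\item[(a)] There is a randomized polynomial-time algorithm that, for every fixed $r>r^*$, \whp\ outputs a faithful partial assignment of $(q+o(1))n$ variables.
\item[(b)] For every fixed $r>0$, any algorithm whose output is \whp\ faithful assigns \whp\ at most $(q+o(1))n$ variables, whatever its running time.
\end{enumerate}
\end{theorem}

At $r=4.25$, for instance, more than $98\%$ of a hidden assignment can be read off without error.

The algorithm starts from a faint guess, obtained by counting self-avoiding paths as in~\cite{Massoulie,MNS1} and, most closely, Hopkins and Steurer~\cite{HopSt}. It amplifies the guess by belief propagation. To keep the guess independent of the neighborhood being decoded, we delete that neighborhood first, a device of Mossel, Neeman and Sly~\cite{MNS2}. The new ingredient is an inequality showing that every fractional moment of the likelihood ratio is bounded by the same recursion that governs frozen variables. It lets us pass from a faint guess to near certainty at all densities above $r^*$.

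In Section~\ref{sec:picture} we describe which variables the formula determines and prove Theorem~\ref{thm:recover}(b). In Section~\ref{sec:uc} we raise the success probability of \uc\ below $8/3$ to $1-o(1)$. Section~\ref{sec:decode} proves Theorem~\ref{thm:recover}(a), and Section~\ref{sec:finish} turns the recovered values into a satisfying assignment for all $r\ge2.6$.

\section{A picture of the frozen variables}\label{sec:picture}

In every clause exactly one literal differs in value, under $A$, from the other two. We say that the clause \emph{supports} the variable of that literal, and we call the variables in the other two slots its \emph{premises}. These notions do not change if $A$ is replaced by $\overline A$. Anyone who knows the values of both premises can deduce the value of the supported variable.

Put
\[
f(x)=e^{-r(1-x)^2},\qquad z=1-q\enspace,
\]
so that $z$ is the smallest fixed point of $f$ in $[0,1]$. The function $\psi(w)=-\ln(1-w)/w^2=1/w+1/2+w/3+\cdots$ is strictly convex, and takes its minimum $r^*$ at $w^*=0.7153\ldots$. If $r>r^*$, then $q>w^*$, $\psi(q)=r$ and $\psi'(q)>0$. Hence
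\begin{equation}\label{eq:stable}
f(x)<x\quad\mbox{for } z<x\le1-w^*,\qquad\mbox{and}\qquad 2rq(1-q)<1\enspace.
\end{equation}

Trees and cycles always refer to the bipartite multigraph on variables and clauses that has one edge per slot. The distance between two variables is the least number of clauses on a path joining them. The \emph{$R$-ball} of $v$ consists of the clauses containing a variable at distance less than $R$ from $v$, together with their variables. We use a standard fact about sparse random hypergraphs. For $R=o(\ln n)$, the $R$-ball \whp\ has $n^{o(1)}$ variables and can be coupled with a tree in which each variable has a Poisson$(3r)$ number of child clauses, each with two new variables. The balls of two given variables are asymptotically independent.

\subsection{Variables that cannot be recovered}

Let $U_0=\emptyset$, and let $U_{j+1}$ be the set of variables all of whose supporting clauses in $F$ have a premise in $U_j$. On the tree, each variable is supported by a Poisson$(r)$ number of its child clauses. So for fixed $J$ we have $|U_J|/n\to z_J$ in probability, where $z_0=0$ and $z_{j+1}=f(z_j)$. Note that $z_J\uparrow z$.

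\begin{lemma}\label{lem:flip}
Suppose that a partial assignment $\tau$, computed from $F$ and independent random bits, is \whp\ faithful. Then for each fixed $J$, the expected number of variables of $U_J$ assigned by $\tau$ is $o(n)$.
\end{lemma}

\begin{proof}
Call an assignment an \emph{NAE-solution} if it gives every clause both a true and a false literal. Given $F$, the assignment $A$ is uniform among the NAE-solutions.

Suppose that $v\in U_J$ and that its $J$-ball is a tree with at most $B$ variables. Build a set $Y$ as follows. Start with $v$ at level $J$. For each included variable at level $i$ and each clause supporting it, include one premise lying in $U_{i-1}$, at level $i-1$. Since the ball is a tree, any clause that meets $Y$ meets it in one premise only, or in its supported variable and one premise. In both cases the clause still has a true and a false literal after we flip $Y$. Thus flipping $Y$ gives another NAE-solution $A'$.

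For fixed $F$ and $v$, the map $A\mapsto A'$ is at most $2^B$-to-one. If $\tau$ is faithful for $A$, assigns $v$, and assigns more than $B$ variables in all, then $\tau$ is not faithful for $A'$. The probability that all the conditions above hold is therefore at most $2^B\Pr[\tau\mbox{ is not faithful}]=o(1)$. Sum over $v$, and then let $B\to\infty$.
\end{proof}

Hence such a $\tau$ \whp\ assigns at most $(1-z_J+o(1))n$ variables. Letting $J\to\infty$ proves Theorem~\ref{thm:recover}(b).

\subsection{The core}

A \emph{Poisson formula} of density $d$ has a Poisson$(dn)$ number of independent 2-hidden clauses. Given $A$, the multiplicities of the $6n^3$ permitted clauses are then independent Poisson variables. In this subsection we fix $A$ and let $G$ be a Poisson formula whose density tends to $r>r^*$.

The \emph{core} of $G$ is the largest set $C$ in which every variable is supported by a clause with both premises in $C$. Such cores are familiar from the study of frozen variables~\cite{ART,MR}; we derive the properties we need. Call a clause \emph{inner} if all its variables lie in $C$, and \emph{outer} otherwise.

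\begin{lemma}\label{lem:core}
W.h.p.\ $|C|=(q+o(1))n$. Conditional on $C$, the following hold.
\begin{enumerate}
\item[(i)] The numbers of inner clauses supporting the variables of $C$ are independent Poisson variables of parameter $(r+o(1))(|C|/n)^2$, each conditioned to be positive. Their premises are independent and uniform in $C$.
\item[(ii)] Every increasing event determined by the outer clauses is at most as likely as it is without the conditioning.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a change of time known from bootstrap percolation~\cite{JLTV}. Process the variables one at a time. Call a variable \emph{dead} once each clause supporting it has a processed premise, and always process a dead variable if an unprocessed one exists. At the first time when none exists, the unprocessed variables form the core.

At each step, the premises not yet hit are independent and uniform among the unprocessed variables. So the times at which the premises are hit are independent and uniform in $\{1,\ldots,n\}$. By the Glivenko--Cantelli theorem, the number of dead variables at time $xn$ is \whp\ $f(x)n+o(n)$, uniformly in $x$. Since $f(x)>x$ for $x<z$, and by~\eqref{eq:stable}, the dead variables run out at time $(z+o(1))n$.

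A given set $C$ is the core if and only if two events occur. The first is that each variable of $C$ is supported by an inner clause. The second is that there is no nonempty $Y$, disjoint from $C$, in which every variable is supported by a clause with both premises in $C\cup Y$. The second event is decreasing and is determined by the outer clauses. This gives (i), and (ii) follows from Harris's inequality.
\end{proof}

Next we show that a small unknown part of the core can be deduced from the rest. Call a nonempty $W\subseteq C$ \emph{stuck} if every inner clause supporting a variable of $W$ has a premise in $W$. Call a cycle \emph{short} if it has at most $\omega=\lceil\sqrt{\ln\ln n}\,\rceil$ clauses. A clause with a repeated variable counts as a short cycle.

\begin{lemma}\label{lem:stuck}
There is $\gamma>0$ such that \whp\ every stuck set of size at most $\gamma n$ contains a variable on a short cycle. Moreover, \whp\ at most $\ln n$ variables lie on short cycles.
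\end{lemma}

\begin{proof}
The expected number of variables on short cycles is $e^{O(\omega)}=o(\ln n)$, which gives the second claim.

For the first, it is enough to consider a minimal stuck set $W$. For each inner clause supporting some $w\in W$, choose a premise in $W$ and draw an arc from $w$ to it. The set reachable from any vertex is stuck, so by minimality the digraph is strongly connected. If $|W|\le\omega$, it contains a directed cycle, and this is a short cycle of $G$.

To rule out larger sizes, condition on $C$, with $N=|C|=(q+o(1))n$. Suppose that $|W|=j$ and that $E$ inner clauses support variables of $W$. Their chosen premises cover $W$, and there are at most $\binom Ej j!\,j^{E-j}$ surjections from $E$ objects onto $W$. So, for $j\le\delta^2N$, the expected number of minimal stuck sets of size $j$ is at most
\[
\binom Nj\,\ex\left[2^E\binom Ej j!\,j^{E-j}N^{-E}\right]
\le\ex\left[2^E\binom Ej\delta^{2(E-j)}\right]
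\le\Big(\ex\big[(2+2\delta)^D\delta^{D-1}\big]\Big)^j\enspace.
\]
Here we used $\binom Ej\delta^{E-j}\le(1+\delta)^E$, and $D$ has the conditioned Poisson law of Lemma~\ref{lem:core}(i). As $n\to\infty$ and then $\delta\to0$, the last expectation tends to $2\lim_n\Pr[D=1]=2rq(1-q)$, which is less than $1$ by~\eqref{eq:stable}. For a small fixed $\delta$, the sum over $\omega<j\le\delta^2N$ is therefore $o(1)$.
\end{proof}

\section{The Unit Clause heuristic with repairs}\label{sec:uc}

In this section we prove Theorem~\ref{thm:solve} for $r<8/3$. We follow the analysis of \uc\ in~\cite{AJM}, and add a repair step in the spirit of Frieze and Suen~\cite{FS}.

The repair rests on one observation. A connected multigraph with at most one cycle can be oriented with all in-degrees at most $1$. In that orientation every clause of degree at least $2$ points to a variable of its own. So these clauses can be matched to distinct variables, and hence satisfied.

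The algorithm works in rounds. At the start of a round, every remaining clause has two or three unassigned slots. We give an unassigned variable a random value, and then satisfy unit clauses one at a time until none is left. Let $X$ be the set of variables assigned so far in the round. If a clause becomes violated, we \emph{repair}. That is, we take the clauses present at the start of the round whose unassigned slots have all been filled by $X$, match them to distinct variables of $X$, reset those variables so as to satisfy them, and resume the propagation. If there is no matching we give up. When a round ends with at most $n/20$ unassigned variables, we satisfy the remaining clauses by one more matching.

Fix $A$. When a variable joins $X$, expose its occurrences in the clauses that were present at the start of the round. Variables are never unassigned, so the unexposed slots stay independent and uniform among the unassigned variables. Let $S_2$ and $S_3$ be the numbers of unsatisfied clauses with two and three unassigned slots after $t$ variables have been set. Choose $\epsilon>0$ with $3r/8<1-2\epsilon$. We stop the analysis if $S_2>(1-\epsilon)(n-t)$ at the start of a round, or if some variable is found to occur more than $\ln n$ times. The latter \whp\ never happens.

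\paragraph{One round.} Suppose that $S_{2,i}$ of the 2-clauses have $i$ literals that are true under $A$. Classify each assignment of a variable by whether it agrees with $A$. Propagation through the 2-clauses is then dominated by a two-type branching process with mean matrix
\[
\frac{1+o(1)}{n-t}\begin{pmatrix}S_{2,1}&2S_{2,0}\\2S_{2,2}&S_{2,1}\end{pmatrix}\enspace.
\]
Since $S_{2,1}+2\sqrt{S_{2,0}S_{2,2}}\le S_2$, its spectral radius is at most $1-\epsilon+o(1)$. The entries are bounded and the offspring numbers are sums of independent indicators, so the total progeny has a uniform exponential tail. Thus each cascade has $O(\ln n)$ variables, except with probability $n^{-3}$.

The slots exposed during the round form a connected multigraph. Call an exposed slot a \emph{collision} if it closes a cycle in this multigraph. A new variable can cause a violation, or turn one of the round's initial 3-clauses into a unit clause, only through a collision. A repair creates at most $|X|\ln n$ unit clauses. Up to its second collision, therefore, a round has $O(\ln^2n)$ cascades and touches $\mathrm{polylog}(n)$ clauses. It follows that a round has a collision with probability at most $\mathrm{polylog}(n)/n$, and two with probability at most $\mathrm{polylog}(n)/n^2$. So \whp\ no round has two collisions, and by our observation every repair succeeds.

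\paragraph{The trajectory.} A variable receives its value before its other occurrences are exposed, and each literal of an untouched 3-clause is true under $A$ with probability $1/2$. In any step, a repair occurs with probability at most $\mathrm{polylog}(n)/n$ and affects $\mathrm{polylog}(n)$ clauses. Hence
\[
\ex[\Delta S_3]=-\frac{3S_3}{n-t}+o(1),\qquad
\ex[\Delta S_2]=\frac{3S_3/2-2S_2}{n-t}+o(1)\enspace,
\]
with polylogarithmically bounded increments. By the differential equation method~\cite{Wormald}, \whp\ at all times $t=xn$ up to the stopping time,
\[
S_3=r(1-x)^3n+o(n),\qquad S_2=\tfrac32rx(1-x)^2n+o(n)\enspace.
\]
In particular $S_2/(n-t)\le3r/8+o(1)$, so the analysis is never stopped early.

At the end $x=19/20+o(1)$, and the remaining random hypergraph has branching factor $(2S_2+6S_3)/(n-t)<1/2$. W.h.p.\ each of its components has at most one cycle, so the final matching exists. This proves Theorem~\ref{thm:solve} for $r<8/3$.

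\section{Recovering the frozen variables}\label{sec:decode}

In this section $r>r^*$ is fixed. We first obtain a guess that is barely correlated with $A$. We then show that, on a tree, such a guess at the leaves is enough to determine the root with probability $q-o(1)$. Finally we combine the two. Throughout, put
\[
\rho(\sigma)=\frac1n\sum_u\sigma_uA_u,\qquad \theta=(\ln n)^{-9},\qquad R=\lceil(\ln\ln n)^2\rceil\enspace.
\]

\subsection{A faint guess}

\begin{lemma}\label{lem:list}
There is a randomized polynomial-time algorithm that, given a Poisson formula of density $d=2+o(1)$, lists $n$ vectors in $\{\pm1\}^n$, one of which \whp\ has $|\rho(\sigma)|\ge1/(5\ln^8n)$. Up to the overall sign of each vector, the algorithm commutes with renaming and negating variables.
\end{lemma}

\begin{proof}
Discard the clauses with a repeated variable. If a clause $c$ contains $u$ and $v$, let $y_c(u,v)$ be minus the product of their signs in $c$; otherwise let it be $0$. Let $L=\lceil5\ln n\rceil$. For a path $p=(v_0,\ldots,v_L)$ of distinct variables define
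\[
W_p=\sum_{c_1,\ldots,c_L\ \mathrm{distinct}}\ \prod_{i=1}^Ly_{c_i}(v_{i-1},v_i),
\qquad M_{uv}=\sum_{p\ \mathrm{from}\ u\ \mathrm{to}\ v}W_p\enspace.
\]
We claim that \whp
\begin{equation}\label{eq:matrix}
A^{\sf T}MA\ge\frac{n\|M\|_F}{\ln^4n}>0\enspace.
\end{equation}

To prove this we may take $A$ to be all ones. Integrate over clauses against the Poisson intensity. For distinct $u,v,w$,
\[
\int y_c(u,v)=\mu:=\frac{2d(n-2)}{n^2},\qquad \int y_c(u,v)^2=3\mu,\qquad
\left|\int y_c(u,v)y_c(u,w)\right|=\frac{2d}{n^2}\le\mu^2\enspace.
\]
No clause contains two disjoint pairs. Hence $\ex W_p=\mu^L$, and $W_p$ and $W_{p'}$ are uncorrelated when $p$ and $p'$ are disjoint.

Suppose that the intersection of the paths $p$ and $p'$ has $e$ edges and $j\ge1$ components. Expand $\ex[W_pW_{p'}]$ according to which edges of $p$ share their clause with which edges of $p'$. Relative to $\mu^{2L}$, a common edge that uses the same clause in both paths contributes a factor $3/\mu$. Any other sharing contributes at most $1$ in absolute value. At most $e+2j$ edges of $p$ touch $p'$, and each of them touches at most four edges of $p'$. So for large $n$,
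\[
|\ex[W_pW_{p'}]|\le\mu^{2L}\,5^{2j}(3/\mu+5)^e\le\mu^{2L}\,25^j(0.8n)^e\enspace.
\]
Given $p$, there are at most $(2(L+1)^3)^jn^{L+1-e-j}$ such paths $p'$: choose for each component its length, its orientation and its positions in the two paths, and then choose the other vertices. The total contribution of all pairs with a given $j$ is therefore at most
\begin{equation}\label{eq:pairs}
5n^2(n\mu)^{2L}\big(50(L+1)^3/n\big)^j\enspace.
\end{equation}

Summing over $j\ge1$, Chebyshev's inequality gives $A^{\sf T}MA=\sum_pW_p=(1+o(1))n(n\mu)^L$ \whp\ Two paths with the same endpoints are either equal or have $j\ge2$. The equal pairs contribute at most $25n(n\mu)^{2L}0.8^L=o((n\mu)^{2L})$. So~\eqref{eq:pairs} gives $\ex\|M\|_F^2=O(L^6)(n\mu)^{2L}$, and Markov's inequality yields~\eqref{eq:matrix}.

The norms of the columns of $M$ sum to at most $\sqrt n\,\|M\|_F$. By~\eqref{eq:matrix}, some nonzero column $x$, rescaled so that $\|x\|^2=n$, has $|x\cdot A|\ge2n/b$, where $b=2\ln^4n$. Replacing the entries larger than $b$ in absolute value by zero changes $x\cdot A$ by at most $n/b$. After doing so, choose independent signs $\sigma_u$ with means $x_u/b$. Then \whp\ $|\rho(\sigma)|\ge(1-o(1))/b^2$. The algorithm rounds every column in this way, using uniformly random signs for a zero column.

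It remains to compute $M$, which we do by color coding~\cite{AYZ,HopSt}. Color the variables and clauses at random with $2L+1$ colors. A given path, with its clauses, gets distinct colors with a known probability, which is at least $e^{-2L-1}$. Dynamic programming over sets of colors computes the signed sums over these paths in time $2^{O(L)}\mathrm{poly}(n)$. This gives an unbiased estimate of $M$. The expected number of paths, with their clauses, is at most $n(3n\mu)^L$, so \whp\ the estimate is bounded by a fixed polynomial in $n$. Averaging polynomially many estimates and rounding to integers gives $M$ \whp
\end{proof}

\subsection{Belief propagation on a tree}

Consider the Poisson$(3r)$ tree of Section~\ref{sec:picture}, cut at depth $j$, with a uniformly random hidden assignment. An observer sees the tree, its signs, and an independent \emph{hint} at each variable of depth $j$. Each hint equals the hidden value with probability $(1+\theta)/2$. Let $\Lambda_j$ be the logarithm of the posterior odds in favor of the true value of the root.

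\begin{lemma}\label{lem:tree}
If $r>r^*$, then $\Pr[\Lambda_R<2\ln n]\le z+o(1)$.
\end{lemma}

We will follow the moments
\[
Z_j(s)=\ex\,e^{-s\Lambda_j}\in(0,1],\qquad 0<s<1\enspace.
\]
The case $s=1/2$ is the Bhattacharyya parameter, a standard tool in the analysis of iterative decoding~\cite{LTZC}. Here it does not tend to zero, because some variables are not frozen. We will instead make $s$ tend to zero.

\begin{proof}
We first compute the effect of one clause. Write $\xi=e^{-\Lambda_j}$ and $x=\min(\xi,1/\xi)$. Given $x$, the observer's best guess is right with probability $1/(1+x)$, so
\[
1-\ex[\xi^s\mid x]=\frac{D(1,x)}{1+x},\qquad\mbox{where}\quad D(a,b)=(a^s-b^s)(a^{1-s}-b^{1-s})\ge0\enspace.
\]
Now $e^{-\Lambda_{j+1}}$ is a product of a Poisson$(3r)$ number of independent likelihood ratios $\eta$, one for each clause at the root. Thus
\begin{equation}\label{eq:var}
Z_{j+1}(s)=\exp\big(-3r(1-\ex\,\eta^s)\big)\enspace.
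\end{equation}
Let $x$ and $y$ be the independent parameters of the two children in a clause, and put $N=(1+x)(1+y)$. The probabilities of the four pairs of guesses for the children's literals, multiplied by $3N$, are as follows.
\[
\begin{array}{l|cccc}
 & \rm FF&\rm TT&\rm TF&\rm FT\\ \hline
\mbox{root's literal true}&1+x+y&x+y+xy&1+x+xy&1+y+xy\\
\mbox{root's literal false}&x+y+xy&1+x+y&1+y+xy&1+x+xy
\end{array}
\]
Therefore
\begin{equation}\label{eq:clause}
1-\ex[\eta^s\mid x,y]=\frac{D(1+x+y,\;x+y+xy)+D(1+x+xy,\;1+y+xy)}{3N}\enspace.
\end{equation}
We now climb the tree in three stages.

\medskip\noindent\emph{Stage 1: from faint to moderate.}
Let $P_j$ be the posterior mean of the root's value $A_v$, and let $c_j=\ex P_j^2=\ex[A_vP_j]$. Thus $c_0=\theta^2$. At height $j+1$, let $T$ be the sum, over the clauses $c$ at the root and their children $u$, of $y_c(v,u)$ times the posterior mean of $A_u$ given the subtree of $u$.

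Each clause contributes $\epsilon_1V_1+\epsilon_2V_2$ to $A_vT$. Here $V_1,V_2$ are independent with $\ex V_i=\ex V_i^2=c_j$, and independently $(\epsilon_1,\epsilon_2)$ is uniform on $(1,1),(1,-1),(-1,1)$. So $A_vT$ has mean $2rc_j$ and variance $6rc_j-2rc_j^2$. By Cauchy--Schwarz, $c_{j+1}\ge(\ex[A_vT])^2/\ex T^2$, that is,
\[
\frac1{c_{j+1}}\le\frac{2r-1}{2r}+\frac3{2r}\cdot\frac1{c_j}\enspace.
\]
The right side is a contraction in $1/c_j$. Since $r>2.45$, its fixed point $(2r-1)/(2r-3)$ is below $2.06$. So at some height $j=O(\ln\ln n)$ we have $1/c_j\le2.07$, and
\[
Z_j(1/2)=\ex\sqrt{1-P_j^2}\le\sqrt{1-c_j}<0.72\enspace.
\]

\medskip\noindent\emph{Stage 2: from moderate to strong.}
Let $\alpha=2\sqrt x/(1+x)$ and $\beta=2\sqrt y/(1+y)$. These are independent, lie in $[0,1]$, and have mean $Z_j(1/2)$. Let $g=\sqrt{(1-\alpha^2)(1-\beta^2)}$. For $s=1/2$, equation~\eqref{eq:clause} becomes
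\[
3\,\ex[\sqrt\eta\mid x,y]=2\sqrt{\frac{1-g}2+\frac{\alpha^2\beta^2}{16}}+2\sqrt{\frac{1+g}2+\frac{\alpha^2\beta^2}{16}}\enspace.
\]
The square of the right side is
\[
4+\frac{\alpha^2\beta^2}2+4\sqrt{\alpha^2+\beta^2-\frac34\alpha^2\beta^2+\frac{\alpha^4\beta^4}{64}}
\ \le\ 4+\frac{\alpha^2\beta^2}2+4\sqrt{\alpha^2+\beta^2-\frac{47}{64}\alpha^2\beta^2}\enspace.
\]
The last expression is convex in each variable separately, and takes the values $4,8,8,9$ at the corners of the unit square. It is therefore at most $4+4\alpha+4\beta-3\alpha\beta$. Writing $w=1-Z_j(1/2)$, Jensen's inequality and~\eqref{eq:var} give
\begin{equation}\label{eq:bhat}
Z_{j+1}(1/2)\le\exp\Big(-r\big(3-\sqrt{9-2w-3w^2}\,\big)\Big)\enspace.
\end{equation}

We check that the right side is less than $1-w$ for $0.28\le w\le0.72$. We have $3-\sqrt{9-t}\ge t/6+t^2/216$ for $0\le t\le9$, and $w(2+3w)^2\ge12w-1.2$ for $w\ge0.28$. So it suffices to show
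\[
2.45\cdot\frac{59+100w}{180}>\frac{-\ln(1-w)}w\enspace.
\]
The left side is linear and the right side is convex, so only the endpoints matter. At $w=0.28$ the two sides are $1.184\ldots$ and $1.173\ldots$. At $w=0.72$ they are $1.783\ldots$ and $1.768\ldots$. The bound~\eqref{eq:bhat} is monotone and continuous in $w$, so after a bounded number of further levels $Z_j(1/2)\le0.28<1-w^*$.

\medskip\noindent\emph{Stage 3: from strong to nearly certain.}
We claim that for every $j$ and every $s\in(0,1)$,
\begin{equation}\label{eq:key}
Z_{j+1}(s)\le f\big(Z_j(s)\big)\enspace.
\end{equation}
Let $\zeta=(x+y+xy)/(1+x+y)$. Since
\[
(1-x)(1-y)(1+x+y)\le(1-x^2)(1-y^2)\le1-xy\enspace,
\]
we have $1-\zeta\ge(1-x)(1-y)$, that is, $\zeta\le x+y-xy$. Next, the pair $(x^s+y^s-x^sy^s,\;x^sy^s)$ majorizes the pair $(x^s,y^s)$. By convexity of $t\mapsto t^{1/s}$,
\[
(x^s+y^s-x^sy^s)^{1/s}+xy\ge x+y\enspace.
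\]
Together these give $1-\zeta^s\ge(1-x^s)(1-y^s)$. The same holds with $1-s$ in place of $s$, so
\[
D(1+x+y,\;x+y+xy)=(1+x+y)(1-\zeta^s)(1-\zeta^{1-s})\ge D(1,x)\,D(1,y)\enspace.
\]
Drop the second term of~\eqref{eq:clause} and average over $x$ and $y$. This gives $1-\ex\,\eta^s\ge(1-Z_j(s))^2/3$, and~\eqref{eq:key} follows from~\eqref{eq:var}.

Now fix any $a$ with $z<a<1-w^*$. By Stage~2, \eqref{eq:key} and~\eqref{eq:stable}, we have $Z_{j_0}(1/2)\le a$ for some $j_0=O(\ln\ln n)$. Since $f(a)<a$, there is $\lambda\in(0,1)$ with $f(a)^\lambda=a$. Whenever $Z_j(s)\le a$, Jensen's inequality and~\eqref{eq:key} give
\[
Z_{j+1}(\lambda s)\le Z_{j+1}(s)^\lambda\le f(a)^\lambda=a\enspace.
\]
Thus $Z_R(s)\le a$ for $s=\lambda^{R-j_0}/2=o(1/\ln n)$. By Markov's inequality, $\Pr[\Lambda_R<2\ln n]\le e^{2s\ln n}a=a+o(1)$. Finally, let $a\downarrow z$.
\end{proof}

\subsection{From the tree to the formula}

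Set aside the first $h=\lceil n^{2/3}\rceil$ clauses of $F$ as a test set $H$. Let $G$ consist of the next Poisson$(m-2h)$ clauses. W.h.p.\ there are enough of them, so in the analysis we may imagine that the list of clauses is infinite. Given $A$, the formula $G$ is then a Poisson formula of density $r-O(n^{-1/3})$, independent of $H$.

For $\sigma,\sigma'\in\{0,\pm1\}^n$ define
\[
Q(\sigma,\sigma')=-\frac3h\sum_{(\ell_1\vee\ell_2\vee\ell_3)\in H}\sigma(\ell_1)\,\sigma'(\ell_2)\enspace,
\]
where $\sigma(\ell)$ is the value of the literal $\ell$. Since $\ex[A(\ell_1)A(\ell_2)]=-1/3$, the mean of $Q(\sigma,\sigma')$ over $H$ is $\rho(\sigma)\rho(\sigma')$.

For a set $I$ of variables, the procedure $\guess(I)$ deletes $I$ and all clauses of $G$ that meet it, and keeps each other clause with probability $2n/m$. It applies Lemma~\ref{lem:list} to the result, and extends the listed vectors by zero on $I$. It returns one that maximizes $Q(\sigma,\sigma)$, breaking ties at random.

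The algorithm \decode\ computes $\sigma^0=\guess(\emptyset)$, and then treats each variable $v$ as follows.
\begin{enumerate}
\item Skip $v$ unless its $R$-ball in $G$ is a tree with at most $n^{1/10}$ variables.
\item Let $I$ be the set of variables at distance less than $R$ from $v$, and let $\sigma=\guess(I)$. Skip $v$ if $Q(\sigma,\sigma)<\theta^2$.
\item Replace $\sigma$ by $-\sigma$ if $Q(\sigma,\sigma^0)<0$.
\item Independently give each variable $u$ at distance $R$ the hint $\sigma_u$ with probability $\theta/\sqrt{Q(\sigma,\sigma)}$, and a uniformly random hint otherwise.
\item Compute the posterior odds for $v$ by dynamic programming on the ball, treating the hints as in Lemma~\ref{lem:tree}. Assign $v$ a value if the odds in favor of that value are at least $n^2$.
\end{enumerate}
This takes polynomial time. Call the output $\tau$.

\begin{lemma}\label{lem:decode}
W.h.p.\ $\tau$ is faithful and assigns all but $o(n)$ variables of the core of $G$.
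\end{lemma}

\begin{proof}
Given $A$, the $O(n^2)$ vectors listed in all the calls to \guess\ are independent of $H$. By Hoeffding's inequality, \whp\ every pair of them, equal or not, satisfies
\begin{equation}\label{eq:test}
|Q(\sigma,\sigma')-\rho(\sigma)\rho(\sigma')|\le n^{-1/4}\enspace.
\end{equation}
By Lemma~\ref{lem:list}, \whp\ also $|\rho(\sigma^0)|\ge\theta$. On these events, Step~3 always gives $\rho(\sigma)$ the sign of $\rho(\sigma^0)$.

We may therefore analyze an idealized algorithm, which in Step~3 skips $v$ if~\eqref{eq:test} fails for the pair $(\sigma,\sigma)$, and otherwise orients $\sigma$ so that $\rho(\sigma)>0$. The two algorithms can be coupled so that \whp\ their outputs are equal or complementary.

Fix $v$, and condition on a ball that passes Step~1. The restriction of $A$ to the ball is uniform among the ball's NAE-solutions, as in the tree model. Given $A$, the clauses of $G$ that avoid $I$ form a Poisson formula on the remaining variables, independent of the ball. By Lemma~\ref{lem:list} and~\eqref{eq:test}, $v$ is skipped with probability $o(1)$.

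Every step of \guess\ commutes with renaming and negating variables, up to an overall sign that the orientation removes. So the joint law of $(\sigma_uA_u)_{u\notin I}$ and $Q(\sigma,\sigma)$ depends on $A$ and the ball only through $I$. It is also invariant under permutations of the variables outside $I$.

Condition further on values of $\rho(\sigma)$ and $Q(\sigma,\sigma)$ for which $v$ is not skipped. The products $\sigma_uA_u$ at distance $R$ are then a sample without replacement, of size at most $n^{1/10}$, from a $\pm1$ vector of length $n-|I|$ and mean $\rho(\sigma)n/(n-|I|)$. Each outcome is at most $1+o(1)$ times as likely as under sampling with replacement. With replacement, the hints of Step~4 would be independent, and by~\eqref{eq:test} each would be correct with probability $(1+\theta)/2+O(n^{-1/5})$. Hence every pattern of hints is at most $1+o(1)$ times as likely as in the tree model. In particular, the two laws are within $o(1)$ in total variation.

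In the tree model, on any fixed tree, the posterior odds favor the wrong value by a factor of $n^2$ or more with probability at most $n^{-2}$. So the idealized algorithm assigns $v$ the value $-A_v$ with probability $O(n^{-2})$. A union bound over $v$ shows that $\tau$ is \whp\ faithful. By Lemma~\ref{lem:tree}, each variable is assigned with probability at least $q-o(1)$.

Now apply Lemma~\ref{lem:flip}. In expectation, at least $(q-o(1))n$ of the $(1-z_J+o(1))n$ variables outside $U_J$ are assigned. Since $G\subseteq F$, the core of $G$ is disjoint from $U_J$. The expected number of unassigned core variables is therefore at most $(z-z_J+o(1))n$. Let $J\to\infty$.
\end{proof}

Lemmas~\ref{lem:core} and~\ref{lem:decode}, together with the upper bound of part (b), prove Theorem~\ref{thm:recover}(a).

\section{Completing the assignment}\label{sec:finish}

In this section we prove Theorem~\ref{thm:solve} for $r\ge2.6$. Run \decode, and find the variables that lie on short cycles of $G$. Give up if there are more than $\ln n$ of them. Otherwise, for each of the at most $n$ ways of extending $\tau$ to these variables, do the following.
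\begin{enumerate}
\item While some clause of $F$ has two slots with equal assigned values and an unassigned third slot, give the third literal the opposite value.
\item Simplify $F$, and apply the pure literal rule for as long as possible.
\item If at most $\ln n$ variables occur in what remains, solve it by exhaustive search.
\end{enumerate}
Output any satisfying assignment of $F$ found in this way. The total time is polynomial.

By Lemma~\ref{lem:decode} we may assume that $\tau$ is faithful. We treat the case in which it agrees with $A$; the estimates below hold equally for $\overline A$. Consider the extension that agrees with $A$ on the short cycles. Step~1 preserves agreement with $A$. After that step, the unassigned part of the core $C$ is empty or stuck, has size $o(n)$, and avoids the short cycles. By Lemma~\ref{lem:stuck} it is \whp\ empty.

The simplified formula is satisfied by $A$, and the pure literal rule preserves satisfiability. So we only need to show that few variables survive Step~2.

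Call a clause \emph{open} if it is not satisfied by the restriction of $A$ to $C$. For literals $\ell,\ell'$ on variables outside $C$, write $\ell\to\ell'$ if some open clause has $\overline\ell$ and $\ell'$ in different slots. Every clause surviving Step~2 is open and has at least two unassigned slots, and every surviving variable occurs with both signs. Hence there is an infinite walk $v\to\ell_1\to\ell_2\to\cdots$ from every surviving variable $v$.

Condition on $A$ and $C$, with $|C|=(1-z+o(1))n$. The $O(n^{2/3})$ clauses of $F$ outside $G$ can \whp\ be included in an independent Poisson formula of density $o(1)$, and we add that formula to $G$. The existence of an infinite walk from $v$ is an increasing event determined by the outer clauses. By Lemma~\ref{lem:core}(ii), we may bound its probability in an unconditioned Poisson formula of density $r+o(1)$, with $C$ held fixed.

Explore from the literal $v$. On reaching $\ell$, reveal the open clauses containing $\overline\ell$, and take their other literals outside $C$ as the children of $\ell$. Each permitted pattern of values in the other two slots occurs at rate $r/2+o(1)$, and in an open clause every true literal lies outside $C$. The patterns (true, false) and (false, true) are always permitted, and each gives $z(1+z)+o(1)$ children on average. The third permitted pattern is (false, false) or (true, true), and gives at most $2z+o(1)$. So the expected number of children is at most
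\[
rz(2+z)+o(1)\enspace.
\]
For $r\ge2.6$ we have $f(0.17)<0.167$, and so $z<0.17$. Also $rz=-z\ln z/(1-z)^2$, which is increasing in $z$ on this range. Thus $rz(2+z)<0.438\times2.17<0.96$.

The exploration is therefore dominated by a subcritical branching process whose total size $K$ has $\ex K^2=O(1)$. Since $\Theta(n)$ variables lie outside $C$, the probability that it meets some variable twice is $O(\ex K^2/n)=O(1/n)$. If it does not, the literals reachable from $v$ form a finite tree, and there is no infinite walk from $v$.

Hence the expected number of variables that start an infinite walk is $O(1)$. W.h.p.\ at most $\ln n$ variables survive Step~2, and Step~3 finds a solution. Since $2.6<8/3$, running the algorithm of Section~\ref{sec:uc}, and also the present one whenever $m\ge2n$, proves Theorem~\ref{thm:solve}.

\section{Conclusions}

Hiding a complementary pair of assignments removes the bias of individual literals, but it leaves a correlation between the literals of each clause. We have shown that for 3-SAT this correlation suffices to recover essentially all frozen variables at every density above the freezing point $r^*$. Freezing occurs before \uc\ fails, and the two methods together solve 2-hidden formulas at every fixed density. This is compatible with the experiments of~\cite{AJM}, and with their conjecture that simple DPLL algorithms need exponential time. It shows that any such difficulty belongs to the solvers, since the distribution itself is solvable in polynomial time.

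Some questions remain:
\begin{enumerate}
\item Can the running time be made nearly linear, for instance by analyzing a single run of belief propagation from a random start?
\item For which $k\ge4$ are 2-hidden $k$-SAT formulas easy at every density? The Kesten--Stigum bound grows like $4^k/k^2$, so we expect a hard range when $k$ is large.
\item Can one find a complementary \emph{pair} of satisfying assignments in polynomial time at every density?
\item Does Theorem~\ref{thm:solve} hold for formulas with a single hidden assignment?
\end{enumerate}

\end{document}
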